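\documentclass[12pt]{article}
\usepackage[a4paper, total={7in, 10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Rh}{R_{\textnormal{h}}}
\newcommand{\Co}{C_{\textnormal{o}}}
\newcommand{\Cc}{C_{\textnormal{c}}}
\newcommand{\snr}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\defn}{\triangleq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Rate-Limited Assistance for the Dirty-Paper Channel:\\
Exact Capacity at High Rates and Strong Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A helper observes the Gaussian interference on the dirty-paper channel
noncausally, but not the noise, and describes it to the encoder alone at
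$\Rh$ bits per symbol. Let $\snr$ be the signal-to-noise ratio, and suppose
that the interference power is at least $100(1+\snr 2^{-2\Rh})$ times the
input power. With a message-oblivious helper, the capacity is shown to be
$-\frac12\log_2\bigl((1+\snr)^{-1}+2^{-2\Rh}\bigr)$ whenever this number is at
least six. It is achieved by describing the interference modulo a lattice.
With a message-cognizant helper, the capacity is
$\frac12\log_2\bigl((1+\snr)/(1+\snr2^{-2\Rh})\bigr)$ whenever this number is
at least four. Where both results apply, revealing the message to the helper
strictly increases the capacity, but by less than $10^{-3}$ bits.
\end{abstract}

\section{Introduction}\label{sec:intro}

The capacity of the Gaussian channel with a rate-limited helper was found by
Lapidoth and Marti \cite{LM} for a message-oblivious helper that assists the
encoder, and by Lapidoth, Wang, and Yan \cite{LWY} for a message-cognizant
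helper that assists both terminals; see also \cite{KM}. In these works the
helper sees everything that corrupts the signal. Here it sees only the
interference, and an independent noise remains hidden from it. The resulting
model is Costa's dirty-paper channel \cite{Costa} with coded state information
at the encoder.

Coded state information was introduced by Heegard and El Gamal \cite{HE}. The
capacity is known when the decoder observes the state \cite{HE,RSS}. When the
decoder observes only the channel output, we know of no earlier exact result
for the dirty-paper channel at a positive and finite description rate.

The time-$i$ output of the channel is
\begin{equation}
  Y_i=x_i+S_i+Z_i,
\end{equation}
where the interference $\{S_i\}$ is IID $\Normal(0,Q)$, the noise $\{Z_i\}$ is
IID $\Normal(0,N)$, and $Q,N>0$. The two sequences are independent of each
other and of the message $M$, which is uniform on $\{1,\dots,2^{nR}\}$.

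The helper produces a description $T\in\{1,\dots,2^{n\Rh}\}$, where $\Rh>0$. It
is \emph{message oblivious} if $T=h(S^n)$ and \emph{message cognizant} if
$T=h(S^n,M)$. The encoder sends $X^n=\mathbf{x}(M,T)$, subject to
\begin{equation}
  \E\Bigl[\sum_{i=1}^n X_i^2\Bigm| M=m\Bigr]\le nP\qquad\text{for every }m,
\end{equation}
where $P>0$. The decoder guesses $M$ from $Y^n$ alone. The capacity is the
supremum of the rates $R$ at which the average probability of error can be
made to vanish as $n\to\infty$.

Let $\snr\defn P/N$. Both of our results assume that
\begin{equation}\label{eq:Q}
  Q\ge 100\,P\bigl(1+\snr\,2^{-2\Rh}\bigr).
\end{equation}
No limit is taken in $Q$, $\snr$, or $\Rh$. The main result is the following.

\begin{theorem}[Message-Oblivious Helper]\label{thm:obl}
Define
\begin{equation}
  \Co\defn-\frac12\log_2\Bigl(\frac1{1+\snr}+2^{-2\Rh}\Bigr).
\end{equation}
If \eqref{eq:Q} holds and $\Co\ge6$, then the capacity with a
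message-oblivious helper is $\Co$.
\end{theorem}
\begin{proof}
Section~\ref{sec:ach} shows that the capacity is at least $\Co$ for all values
of the parameters. Section~\ref{sec:conv} proves the matching upper bound under
the stated assumptions.
\end{proof}

For help to both terminals, \cite{LWY} showed that it pays to tell the helper
the message. The estimates that prove Theorem~\ref{thm:obl} also determine how
much it pays here.

\begin{theorem}[Message-Cognizant Helper]\label{thm:cog}
Define
\begin{equation}
  \Cc\defn\frac12\log_2\frac{1+\snr}{1+\snr\,2^{-2\Rh}}.
\end{equation}
If \eqref{eq:Q} holds and $\Cc\ge4$, then the capacity with a
message-cognizant helper is $\Cc$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:cog}.
\end{proof}

To compare the two expressions, and for later use, set
\begin{equation}
  \alpha\defn\frac{P}{P+N},\qquad \eta\defn1-\alpha,\qquad r\defn2^{-2\Rh}.
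\end{equation}
Then $2^{-2\Co}=\eta+r$ and $2^{-2\Cc}=\eta+r-\eta r$, so $\Cc>\Co$. If
$\Cc\ge4$, then $\eta r/(\eta+r)\le(\eta+r)/4\le1/1020$, and hence
$\Cc-\Co<10^{-3}$. The weaker assumptions of Theorem~\ref{thm:cog} therefore
already determine the message-oblivious capacity to within $10^{-3}$ bits.

Some assumptions are needed: for small $Q$, treating the interference as noise
beats both formulas, and for small $\Rh$ the number $\Co$ is negative. The
constants $100$, $6$, and $4$ have not been optimized, and we do not determine
the capacities outside the stated ranges.

The coding schemes use known ideas. The first combines a quantizer with the
lattice strategy of Erez, Shamai, and Zamir \cite{ESZ}; related constructions
appear in \cite{PZEK,SD}. The second describes the dirty-paper-coded input to
the encoder, as in \cite{SSPS,ZSPV}. Our contribution is the converses. We
attach to an arbitrary code a random vector that plays the role of Costa's
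auxiliary variable. The rate is then at most the claimed capacity, plus one
term that measures non-Gaussianity, minus several others. A strict improvement
of the logarithmic Sobolev inequality shows that the negative terms prevail.
To exploit obliviousness, we encode a second, independent message against the
same interference.

From here on, rates are in nats, so $r=e^{-2\Rh}$.

\section{Achievability}\label{sec:ach}

\subsection{The Idea}

A lattice dirty-paper encoder needs to know $\alpha S^n$ only modulo a lattice
whose cell has second moment $P$. It attains an effective noise power of
$\eta^2P+\alpha^2N=\eta P$. At rate $\Rh$, the helper can describe a point of
the cell with mean-squared error $rP$, however large $Q$ may be. This error
adds to the effective noise, leaving the rate
$\frac12\log\frac{P}{\eta P+rP}=\Co$.

\subsection{A Lattice Scheme}

Fix $0<P'<P$ and $r<r'<1$. Let $\Lambda\subset\mathbb{R}^\ell$ be a lattice
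whose Voronoi cell $\mathcal V$ has second moment $P'$ per dimension, and let
$G(\Lambda)=P'/\operatorname{Vol}(\mathcal V)^{2/\ell}$. There are lattices for
which $2\pi eG(\Lambda)$ is arbitrarily close to one \cite{ZF}. Let $n$ be a
multiple of $\ell$. We reduce $n$-vectors modulo $\Lambda$ in sub-blocks of
length $\ell$.

Draw codewords $\{u(m)\}$, description points $\{c(t)\}$, and a dither $D$,
all independently and uniformly on $\mathcal V^{n/\ell}$. The helper sends the
first index $T$ for which
\begin{equation}
  E\defn[c(T)-\alpha S^n]\bmod\Lambda
\end{equation}
lies in $(\sqrt{r'}\,\mathcal V)^{n/\ell}$. Given $S^n$, each of the $r^{-n/2}$
indices qualifies independently with probability $(r')^{n/2}$, so the helper
succeeds with probability tending to one. Given success, $E$ is uniform on
that set. The encoder sends
\begin{equation}
  X^n=[u(M)-c(T)-D]\bmod\Lambda ,
\end{equation}
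and the decoder forms
\begin{equation}\label{eq:modch}
  [\alpha Y^n+D]\bmod\Lambda=[u(M)-E-\eta X^n+\alpha Z^n]\bmod\Lambda .
\end{equation}
Because of the dither, $X^n$ is uniform on $\mathcal V^{n/\ell}$, and $E$,
$X^n$, $Z^n$ are independent of one another, of $M$, and of $\{u(m)\}$. Thus
\eqref{eq:modch} is an additive-noise channel modulo $\Lambda$, memoryless
across sub-blocks, with noise power at most $(r'+\eta)P$. Uniform random coding
on it achieves every rate below
\begin{equation}
  \frac1\ell\log\operatorname{Vol}(\mathcal V)
  -\frac12\log\bigl(2\pi e(r'+\eta)P\bigr)
  =\frac12\log\frac{P'}{(r'+\eta)P}-\frac12\log\bigl(2\pi eG(\Lambda)\bigr),
\end{equation}
which can be brought arbitrarily close to $\Co$. To meet the power constraint,
the encoder sends zeros whenever the energy of $X^n$ exceeds $nP$. This event
has vanishing probability. Fixing a good realization of the codebooks and of
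the dither gives a deterministic scheme.

\section{Converse}\label{sec:conv}

We drop the superscript $n$ and divide all mutual informations, relative
entropies, and information densities by $n$. By Fano's inequality, it suffices
to prove that every scheme satisfies $I(M;Y)\le\Co$.
Sections~\ref{sec:tools}--\ref{sec:est} apply to both kinds of helper.

\subsection{Three Lemmas}\label{sec:tools}

For random $n$-vectors, let $\langle F,F'\rangle=\E[F\cdot F']/n$ and
$\norm F^2=\langle F,F\rangle$. Let $\dist(F,F')$ be the least value of
$\norm{F-F'}$ over all couplings of the two laws. We write $\gamma_v$ for the
law $\Normal(0,vI_n)$ and for its density, and $G_v$ for a $\gamma_v$-distributed
vector that is independent of everything else. If $F$ has law $P_F$ and
density $p$, define
\begin{equation}
  D_v(F)=D(P_F\|\gamma_v),\qquad
  \Phi_v(F)=\frac v2\,\norm{\nabla\log p(F)+F/v}^2 .
\end{equation}
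The quantities $D_v(F|U)$, $\Phi_v(F|U)$, and $\dist^2(F,F'|U)$ are computed
from the conditional laws and averaged over $U$. Further conditioning cannot
decrease $D_v$.

We use two classical facts. The first is Talagrand's inequality \cite{Tal}:
\begin{equation}\label{eq:T}
  \norm{\E[F|U]}\le\dist(F,G_v|U)\le\sqrt{2v\,D_v(F|U)}.
\end{equation}
For the second, let $f(u)=D_u(F+G_{u-v})$ and $\varphi(u)=\Phi_u(F+G_{u-v})$
for $u\ge v$. Then $f\le\varphi$ (the logarithmic Sobolev inequality),
$\mathrm{d}f/\mathrm{d}u=-\varphi(u)/u$ (de Bruijn's identity), and $u\varphi(u)$ is
nonincreasing (decay of Fisher information); see \cite[Ch.~5]{BGL}.
Integration gives
\begin{equation}\label{eq:OU}
  uf(u)\le vf(v),\qquad
  \Bigl(\frac uv-1\Bigr)\varphi(u)\le f(v)-f(u)\le\Bigl(1-\frac vu\Bigr)\varphi(v).
\end{equation}

The logarithmic Sobolev constant is known to improve for centered laws under a
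Poincar\'e inequality \cite{FIL} or a tail condition \cite{BDS}. We need a
dimension-free version for subgaussian laws. The rotation in its proof is the
one used to study equality cases in \cite{Carlen}.

\begin{lemma}\label{lem:lsi}
If $\E[e^{\theta\cdot F}]\le e^{K|\theta|^2/2}$ for all
$\theta\in\mathbb{R}^n$, then $D_1(F)\le\frac{K+2}{K+3}\Phi_1(F)$.
\end{lemma}
\begin{proof}
Assume that $\Phi_1(F)<\infty$, and define $f,\varphi$ as above with $v=1$. Let
$F_\pm=F\pm G_1$. The map $(F,G_1)\mapsto(F_+,F_-)$ is invertible and takes
$\gamma_1\otimes\gamma_1$ to $\gamma_2\otimes\gamma_2$, so
$f(1)=2f(2)+I(F_+;F_-)$. If $p_+$ is the density of $F_+$, then
$\E[G_1|F_+]=-\nabla\log p_+(F_+)$. Hence
$\E[F_-|F_+]=F_++2\nabla\log p_+(F_+)$, whose squared norm is $4\varphi(2)$.
Since $F_-$ satisfies the hypothesis with $K+1$ in place of $K$, the
Donsker--Varadhan inequality with linear test functions gives
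\begin{equation}
  I(F_+;F_-)\ge\frac{\norm{\E[F_-|F_+]}^2}{2(K+1)}
  =\frac{2\varphi(2)}{K+1}\ge\frac{2f(2)}{K+1}.
\end{equation}
Thus $2f(2)\le\frac{K+1}{K+2}f(1)$. By \eqref{eq:OU},
$\varphi(1)\ge2f(1)-2f(2)\ge\frac{K+3}{K+2}f(1)$.
\end{proof}

No such improvement holds uniformly over Gaussian mixtures (compare \cite{ELS}),
and the output of a dirty-paper code, given the message, resembles such a
mixture. The next lemma splits a law into subgaussian components. It uses the
optimality condition for maximum-likelihood mixtures \cite{Lindsay}, which is
also the Kuhn--Tucker condition of rate-distortion theory.

\begin{lemma}\label{lem:centers}
Let $Y=Y_0+Z$, where $\norm{Y_0}<\infty$ and $Z\sim\gamma_N$ is independent of
$Y_0$. Suppose that $0<k\le1$ and $0<N\le ks$. There is a random vector $U$,
with $(U,Y_0)$ independent of $Z$ and with $\norm U$ and $I(U;Y_0)$ finite,
such that
\begin{equation}
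  f=D_s(Y-U|U),\qquad\varphi=\Phi_s(Y-U|U),\qquad L=f+I(U;Y_0)-I(U;Y)
\end{equation}
satisfy
\begin{equation}\label{eq:gain}
  \Bigl(1-\frac{2k}3\Bigr)f+\frac{2k}3\varphi\ge(1+g)L,
  \qquad g\defn\frac{k(3+k)}{135}.
\end{equation}
\end{lemma}
\begin{proof}
Scale so that $s=1$, and let $K=11$. Among measures $\pi$ of mass at most one,
choose one that minimizes $\E[-\log\psi(Y)]$, where $\psi=\pi*\gamma_K$. A
minimizer exists by vague compactness and Fatou's lemma, and its mass is one.
Perturbing $\pi$ toward a point mass at $u$ shows that
\begin{equation}\label{eq:KKT}
  \E\bigl[\gamma_K(Y-u)/\psi(Y)\bigr]\le1,\qquad u\in\mathbb{R}^n.
\end{equation}
The left side integrates to one against $\pi$, so equality holds $\pi$-almost
everywhere.

Let $Y'=Y_0+Z'$, with $Z'$ an independent copy of $Z$. Draw $U$ according to
$\pi(\mathrm{d}u)\gamma_K(Y'-u)/\psi(Y')$. Then $U\sim\pi$, and the density of $Y'$
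given $U=u$ is $p(y)\gamma_K(y-u)/\psi(y)$, where $p$ is the density of $Y$.
Applying \eqref{eq:KKT} at $u+K\theta$ gives
$\E[e^{\theta\cdot(Y'-u)}|U=u]\le e^{K|\theta|^2/2}$. In particular
$\norm U<\infty$. Also $I(U;Y_0)\le I(U;Y')<\infty$. By Lemma~\ref{lem:lsi},
\begin{equation}\label{eq:13}
  f'\defn D_1(Y'-U|U)\le\tfrac{13}{14}\varphi',\qquad
  \text{where }\varphi'\defn\Phi_1(Y'-U|U).
\end{equation}

It remains to pass from $Y'$ to $Y$. The function
$\hat U(y)=\E[U|Y'=y]=y+K\nabla\log\psi(y)$ has Jacobian
$\operatorname{Cov}(U|Y'=y)/K$. Let $\mu=\norm{U-\hat U(Y')}^2$, and let
$J=\norm{\nabla\log p(Y)}^2\le1/N$. The score of $Y'$ given $U$ is
$\nabla\log p(Y')+(U-\hat U(Y'))/K$. Therefore
\begin{equation}\label{eq:phip}
  \varphi'=\tfrac12\bigl(J+\mu/K^2-2+\norm{Y'-U}^2\bigr),\qquad
  \varphi'\ge\tfrac12(1-1/K)^2\mu .
\end{equation}
The equality follows by expanding the square and integrating by parts. The
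inequality keeps only the conditional variance given $Y'$, and it says that
$\mu/K^2\le\varphi'/50$. Gaussian integration by parts gives
\begin{equation}\label{eq:omega}
  \norm{Y-U}^2-\norm{Y'-U}^2=2\langle Z',\hat U(Y')\rangle=2\omega,
  \qquad\omega\defn\frac{N\mu}K\le\frac{11k}{50}\varphi'.
\end{equation}
Let $\iota=I(U;Y')-I(U;Y)$. From the form of the joint law of $(U,Y')$,
\begin{equation}
  0\le D(P_{UY}\|P_{UY'})=\omega/K-\iota,
\end{equation}
so $\iota\le k\varphi'/50$. By \eqref{eq:omega} and data processing,
\begin{equation}
  L\le L'\defn f+\iota=f'+\omega\le\frac{325+77k}{350}\varphi'.
\end{equation}
The conditional Fisher information of $Y$ given $U$ is at least $J$, so
\eqref{eq:phip} and \eqref{eq:omega} yield
$\varphi\ge\varphi'-\mu/(2K^2)+\omega\ge0.99\varphi'+\omega$. With
\eqref{eq:13}, this gives $\varphi-L'\ge\frac{43}{700}\varphi'$. The left side
of \eqref{eq:gain} thus equals
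\begin{equation}
  L'+\frac{2k}3(\varphi-L')-\Bigl(1-\frac{2k}3\Bigr)\iota
  \ \ge\ L'+\frac{k(11+7k)}{525}\varphi'\ \ge\ (1+g)L',
\end{equation}
where the last step uses $90(11+7k)\ge(3+k)(325+77k)$ for $0\le k\le1$.
\end{proof}

The last lemma is a shifted chain rule, in the spirit of \cite{AC}. It allows
$F$ to be discrete.

\begin{lemma}\label{lem:shift}
Let $0\le a<v$ and $p>0$. For random vectors $F,F',\tilde F$, put
$\Delta=D_v(F'|F)$ and $b=\dist(F+G_a,\tilde F)$. Then
\begin{equation}
  D_{p+v-a}(F+F')\le D_p(\tilde F)
  +\Bigl(\frac v{v-a}\sqrt\Delta+\frac b{\sqrt{2(v-a)}}\Bigr)^2 .
\end{equation}
The same holds if every term is conditioned on a further random variable.
\end{lemma}
\begin{proof}
First let $a=0$. Couple $\tilde F$ optimally with $F$, conditionally
independently of $F'$ given $F$, and set $e=F-\tilde F$. By data processing and
the chain rule,
\begin{align}
  D_{p+v}(F+F')&\le D_p(\tilde F)+D_v(F'+e\,|F,\tilde F)\\
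  &=D_p(\tilde F)+\Delta+\frac{\norm e^2+2\langle e,\E[F'|F]\rangle}{2v},
\end{align}
and the claim follows from \eqref{eq:T}.

For $a>0$, let $F_1=(a/v)F'+G_{a(1-a/v)}$. If $F'$ had law $\gamma_v$, then
$(F_1,F'-F_1)$ would have law $\gamma_a\otimes\gamma_{v-a}$. Hence
$D_{v-a}(F'-F_1|F,F_1)\le\Delta$. By \eqref{eq:T},
$\dist(F+F_1,\tilde F)\le b+(a/v)\sqrt{2v\Delta}$. Apply the first case to
$(F+F_1,F'-F_1)$, and note that $1+a/\sqrt{v(v-a)}\le v/(v-a)$. The conditional
version follows by averaging and Minkowski's inequality.
\end{proof}

\subsection{An Auxiliary Vector}\label{sec:aux}

Let $d=P/\alpha^2$. Let $z=rd$ for Theorem~\ref{thm:obl}, and $z=rd/(1-r)$ for
Theorem~\ref{thm:cog}. Rescale the channel so that $z+\eta d=1$, and define
\begin{equation}
  k=\eta d=1-z,\qquad t=Q+z,\qquad q=\frac Qt,\qquad
  \beta=\frac d{t+d},\qquad s=1-\frac1{t+d}.
\end{equation}
Then $N=\alpha k$ and $P+N=\alpha d$. In Theorem~\ref{thm:obl} we have
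$d=e^{2\Co}\ge4096$, and in Theorem~\ref{thm:cog} we have
$d+z=e^{2\Cc}\ge256$. In both cases $\eta,r\le2^{-8}$, so
\begin{equation}
  \frac1\eta=d+\frac z\eta\le\frac{P(1+\snr r)}{\alpha^2(1-r)}
  \le1.02\,P(1+\snr r).
\end{equation}
Together with \eqref{eq:Q}, this gives
\begin{equation}\label{eq:standing}
  d\ge255,\qquad Q\ge98/\eta\ge98d,\qquad \min\{q,s\}\ge1-\eta/98>\alpha .
\end{equation}

Consider a \emph{reference law} under which $S,E,X,Z$ are independent, with
laws $\gamma_Q,\gamma_z,\gamma_P,\gamma_N$, and
\begin{equation}\label{eq:ref}
  \hat S=S+E,\qquad W=\hat S+X/\alpha,\qquad Y=X+S+Z.
\end{equation}
Under this law $W\sim\gamma_{t+d}$, and $W-Y\sim\gamma_1$ is independent of
$Y$. It follows that $Y-sW\sim\gamma_s$ is independent of $W$. Define
\begin{equation}\label{eq:res}
  \bar S=S-q(W-X/\alpha),\qquad V=q(X/\alpha-\beta W),\qquad\tau=1-\alpha/q .
\end{equation}
Then $0<\tau\le\eta$, and we have the algebraic identities
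\begin{equation}\label{eq:alg}
  S=q(1-\beta)W-V+\bar S,\qquad Y-sW=\bar S-\tau V+Z .
\end{equation}
Under the reference law, $W,V,\bar S$ are independent, with
$\bar S\sim\gamma_{qz}$ and $V\sim\gamma_{v_0}$, where
$v_0=q^2(1-\beta)d\le d$. In particular, $s=qz+\tau^2v_0+N$.

Now take an arbitrary coding scheme. Since $N\le ks$, we may apply
Lemma~\ref{lem:centers} to $Y_0=X+S$, separately for each message. Generate $U$
from $(M,Y_0)$ using fresh randomness, and set
\begin{equation}
  W=U/s,\qquad\bW=(M,W).
\end{equation}
Define $\bar S$ and $V$ by \eqref{eq:res}. Averaging over the messages shows
that \eqref{eq:gain} holds for
\begin{equation}
  f=D_s(Y-sW|\bW),\quad\varphi=\Phi_s(Y-sW|\bW),\quad
  L=f+I(W;S|M)-I(W;Y|M)\ge f .
\end{equation}

In what follows, information densities $i(\cdot\,;\cdot)$ are those of the
reference law, whereas expectations and mutual informations refer to the
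actual scheme. Let
\begin{align}
  \Delta_0&=D_{qz}(\bar S|\bW,T),& b_0&=\sqrt{2qz\Delta_0},\\
  \Gamma&=I(W;T|M)-\E\,i(W;X),&
  H&=I(W;S|M)+\tfrac1n\E\log\gamma_{t+d}(W)+\tfrac12\log2\pi .
\end{align}
The chain rule gives $f=D_{P+Q+N}(Y|M)+I(W;Y|M)-\E\,i(W;Y)$, and therefore
\begin{equation}\label{eq:id1}
  L=D_{P+Q+N}(Y|M)+H+\tfrac12\norm{W-Y}^2 .
\end{equation}
Likewise, $\Delta_0=I(S;\bW,T)-\E\,i(S;X,W)$. Since $T$ is a function of
$(S,M)$, and $i(S;X)=0$,
\begin{align}
  \Delta_0+\Gamma&=I(S;T|M)+I(W;S|M)-\E\,i(W;S,X)\\
  &\le\Rh+H+\frac12\log z+\frac{\norm{W-S-X/\alpha}^2}{2z}.\label{eq:id2}
\end{align}
The noise $Z$ is independent of $(W,S,X)$, and $\eta P/\alpha=N$, so the power
constraint gives
\begin{equation}\label{eq:power}
  \norm{W-S-X}^2+\frac\eta\alpha\norm X^2\le\norm{W-Y}^2 .
\end{equation}
Finally, with $D_Y\defn D_{P+Q+N}(Y)\ge0$,
\begin{equation}\label{eq:IMY}
  I(M;Y)=D_{P+Q+N}(Y|M)-D_Y .
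\end{equation}

\subsection{Two Estimates}\label{sec:est}

\begin{proposition}\label{prop}
Let $qz\le a\le d$ and $b=\dist(V+G_a,G_{v_0+a}|\bW)$. Then
\begin{gather}
  2(1+g)\bigl(s-3\eta^2(d+a)\bigr)L\le(b_0+\eta b)^2,\label{eq:A}\\
  \Gamma\ge\frac{\norm{\E[W-X/\alpha\,|T]}^2}{4t}
  -\frac\eta{180}(2b+b_0)^2.\label{eq:B}
\end{gather}
\end{proposition}
\begin{proof}
By symmetry, $b$ is unchanged if $V$ is replaced by $-V$.

For \eqref{eq:A}, split $Z$ into independent parts $\tau G_a$, $G_{N_1}$, and
$G_{2ks/3}$. This is possible because
$N_1=N-\tau^2a-2ks/3\ge k(1/3-2\eta)>0$. Put
\begin{equation}
  F=\tau(G_a-V),\quad F'=\bar S+G_{N_1},\quad p=\tau^2(v_0+a),\quad v=qz+N_1,
\end{equation}
and let $u=p+v=(1-2k/3)s$. By \eqref{eq:OU},
$D_v(F'|F,\bW)\le qz\Delta_0/v=b_0^2/(2v)$. Also
$\dist(F,G_p|\bW)\le\eta b$. The case $a=0$ of Lemma~\ref{lem:shift} gives
\begin{equation}
  D_u(F+F'|\bW)\le\frac{(b_0+\eta b)^2}{2v}.
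\end{equation}
On the other hand, $Y-sW=F+F'+G_{s-u}$, so \eqref{eq:OU} and \eqref{eq:gain}
give
\begin{equation}
  uD_u(F+F'|\bW)\ge uf+(s-u)\varphi\ge s(1+g)L .
\end{equation}
Since $sv/u=s-ps/u\ge s-3\eta^2(d+a)$, this proves \eqref{eq:A}.

For \eqref{eq:B}, we introduce an artificial noisy observation, as in Ozarow's
converse \cite{Oz}. Let $B_0=W+X/\alpha+G_t$. Under the reference law, $W$ and
$X/\alpha+G_t$ are observations of $X/\alpha$ in independent noises of equal
variance. Their sum $B_0$ is thus a sufficient statistic, and
\begin{equation}
  i(W;X)=i(B_0;X)-i(B_0;X|W).
\end{equation}
For the actual scheme, $I(W;T|M)\ge I(B_0;T|M)-I(B_0;T|\bW)$. Moreover,
$I(B_0;T|\bW)\le\E\,i(B_0;X|W)$, because the law of $B_0$ given $(\bW,T)$ is
the reference one. Hence
\begin{equation}\label{eq:Gam}
  \Gamma\ge I(B_0;T|M)-\E\,i(B_0;X)
  =D_{2t}(B_0-2X/\alpha\,|M,T)-D_{4d+2t}(B_0|M).
\end{equation}
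By \eqref{eq:T}, the first term on the right is at least the first term on the
right of \eqref{eq:B}.

To bound the second term, let $\lambda=(t+2d)/Q$ and split $G_t$ so that
\begin{equation}
  B_0=\lambda\bigl(q(1-\beta)W+G_{v_0+a}\bigr)+(V+G_a)/q+G_{t'} .
\end{equation}
By \eqref{eq:standing}, $\max\{\lambda,1/q\}\le1.021$ and
$t'=t-a/q^2-\lambda^2(v_0+a)\ge Q-3.09d\ge0.968\,Q$. Condition on $M$.
Replacing $V+G_a$ by an independent $\gamma_{v_0+a}$ vector moves the law of
$B_0-G_{t'}$ by at most $b/q$. The vector $q(1-\beta)W+G_{v_0+a}$ is within
distance $b$ of $q(1-\beta)W-V+G_a$. By \eqref{eq:T} and \eqref{eq:alg}, the
latter is within distance $b_0$ of the Gaussian vector $S+G_{a-qz}$.
Therefore $B_0-G_{t'}$ is within distance $1.021(2b+b_0)$ of a centered
Gaussian vector. Its variance is $4d+2t-t'$, as one sees by making the same
replacements under the reference law. Lemma~\ref{lem:shift} now gives
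\begin{equation}
  D_{4d+2t}(B_0|M)\le\frac{1.021^2(2b+b_0)^2}{1.936\,Q}
  \le\frac\eta{180}(2b+b_0)^2 .
\end{equation}
Together with \eqref{eq:Gam}, this proves \eqref{eq:B}.
\end{proof}

\subsection{A Second Message}\label{sec:second}

Assume now that $T=h(S)$, $z=rd$, and $d\ge4096$. Let $\bW'=(M',W')$ be a copy
of $\bW$ that is conditionally independent of $\bW$ given $S$. The same
description $T$ serves both messages. Define
\begin{equation}
  \hat S=W'-\mathbf{x}(M',T)/\alpha,\qquad
  \delta=W-X/\alpha-\hat S,\qquad j=I(\bW;S|\bW',T).
\end{equation}
The vector $\hat S$ stands in for the quantized interference in
\eqref{eq:ref}, and it does not depend on $M$. Let
\begin{equation}\label{eq:Theta}
  \Theta\defn I(W;S|M)-\E\,i(W;\hat S)
  =H+\frac12\log d+\frac{\norm{W-\hat S}^2}{2d}.
\end{equation}
Expanding the squares shows that
\begin{equation}
  \eta\norm{W-\hat S}^2+\norm{W-S-X/\alpha}^2
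  =\norm{W-S-X}^2+\frac\eta\alpha\norm X^2+2\eta\rho,
\end{equation}
where $\rho\defn\frac12\norm\delta^2+\langle S-\hat S,X/\alpha\rangle$. Add $k$
times \eqref{eq:Theta} to $z$ times \eqref{eq:id2}, and note that
$\Rh+\frac12\log z=\frac12\log d=\Co$. With \eqref{eq:id1}, \eqref{eq:power},
and \eqref{eq:IMY}, we obtain
\begin{equation}\label{eq:master}
  I(M;Y)-\Co\le L-k\Theta-z\Delta_0-z\Gamma-D_Y+\eta\rho .
\end{equation}
We show that the right side is not positive.

\medskip\noindent\emph{A lower bound on $\Theta$.}
Let $B=(\hat S+W+G_d)/2$ and $c=1-\beta/2$. Under the reference law,
$B\sim\gamma_{t+d/2}$. Given $W$, it has mean $cW$ and variance $cd/2$, and
given $\hat S$, it has mean $\hat S$ and variance $d/2$. Define
\begin{equation}
  \Delta_1=D_{cd/2}(B-cW|\bW),\qquad
  \Delta_2=D_{d/2}(B-\hat S|\bW',T),\qquad D_B=D_{t+d/2}(B).
\end{equation}
The reference law of $W$ given $(\hat S,B)$ is $\Normal(B,\frac d2I_n)$, so
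$i(W;\hat S)=i(W;B)-i(W;B|\hat S)$. For the actual scheme, $\bW$ and
$(\bW',T)$ are conditionally independent given $S$, so
\begin{equation}
  I(W;S|M)=I(\bW;S)=j+I(\bW;\bW',T)\ge j+I(\bW;B)-I(\bW;B|\bW',T).
\end{equation}
Here $I(\bW;B)-\E\,i(W;B)=\Delta_1-D_B$ and
$I(\bW;B|\bW',T)-\E\,i(W;B|\hat S)=-\Delta_2$. Thus
\begin{equation}\label{eq:Th1}
  \Theta\ge j+\Delta_1+\Delta_2-D_B .
\end{equation}

We bound $D_B$ in two ways. By \eqref{eq:T},
\begin{equation}
  \dist(\hat S+G_{z/q},\,S/q)\le b_0/q,\qquad
  \dist(cW+G_{c^2/s},\,cY/s)\le\sqrt{2f/s}.
\end{equation}
Apply Lemma~\ref{lem:shift} with $F'=B-F$, first with
$(F,\tilde F,v,a)=(\hat S,S/q,d/2,z/q)$ and then with
$(F,\tilde F,v,a)=(cW,cY/s,cd/2,c^2/s)$. Each time, take $p$ to be the
reference variance of $\tilde F$, so that $p+v-a=t+d/2$. In both cases
$v-a\ge0.49d$ and $v/(v-a)\le1.001$. Using $(x+y)^2\le\frac54x^2+5y^2$ and
$f\le L$, we get
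\begin{equation}
  D_B\le\frac43\Delta_2+\frac{6b_0^2}d,\qquad
  D_B\le D_Y+\frac43\Delta_1+\frac{12L}d .
\end{equation}
Average these bounds and substitute in \eqref{eq:Th1}. Since $k=\eta d\le1$,
\begin{equation}\label{eq:Th2}
  k\Theta\ge kj+\frac k3(\Delta_1+\Delta_2)-3\eta b_0^2-6\eta L-D_Y .
\end{equation}

\medskip\noindent\emph{An upper bound on $\rho$.}
By the chain rule, $D_{qz}(S-q\hat S|\bW,\bW',T)=\Delta_0+j$. By \eqref{eq:T},
$q\hat S$ therefore differs from $\E[S|\bW,\bW',T]$ by at most
$\sqrt{b_0^2+2j}$ in norm. Exchanging $\bW$ and $\bW'$ shows the same for
$q(W-X/\alpha)$. Hence
\begin{equation}\label{eq:delta}
  q^2\norm\delta^2\le4b_0^2+8j .
\end{equation}
The same symmetry gives $\E[\delta|T]=0$. Since
$2(B-\hat S)=X/\alpha+\delta+G_d$, it follows from \eqref{eq:T} that
$\norm{\E[X/\alpha\,|T]}\le2\sqrt{d\Delta_2}$. Let
\begin{equation}
  b_2=\norm{\E[\hat S|T]}=\norm{\E[W-X/\alpha\,|T]}.
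\end{equation}
Writing $S-\hat S=(S-q\hat S)-(z/t)\hat S$, we find that
$\norm{\E[S-\hat S|T]}\le b_0+zb_2/t$. The message $M$ is independent of
$(S,\bW')$, so $X$ and $S-\hat S$ are conditionally independent given $T$.
Consequently,
\begin{align}
  \eta\langle S-\hat S,X/\alpha\rangle
  &\le2\eta\sqrt{d\Delta_2}\,\Bigl(b_0+\frac{zb_2}t\Bigr)\\
  &\le4\eta b_0^2+\frac k4\Delta_2+\frac{zb_2^2}{4t}+\frac{4\eta zk}t\Delta_2 .
\end{align}
With \eqref{eq:delta} and $4\eta z/t\le1/12$, this yields
\begin{equation}\label{eq:rho}
  \eta\rho\le7\eta b_0^2+5\eta j+\frac k3\Delta_2+\frac{zb_2^2}{4t}.
\end{equation}

\medskip\noindent\emph{Conclusion.}
Apply Proposition~\ref{prop} with $a=q^2d$. We have
$qG_d-V=2q(B-cW)+q\delta$ and $v_0+a=2q^2cd$. So, by \eqref{eq:T} and
\eqref{eq:delta},
\begin{equation}
  b\le2\sqrt{d\Delta_1}+2b_0+\sqrt{8j}\le2b_0+b_1,\qquad
  b_1\defn\sqrt{5d(\Delta_1+j)} .
\end{equation}
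Because $(5b_0+2b_1)^2\le125b_0^2+5b_1^2$, the estimate \eqref{eq:B} implies
\begin{equation}\label{eq:Gam2}
  z\Gamma\ge\frac{zb_2^2}{4t}-\eta b_0^2-\frac{\eta b_1^2}{36}.
\end{equation}
Substitute \eqref{eq:Th2}, \eqref{eq:rho}, and \eqref{eq:Gam2} in
\eqref{eq:master}. Using $z\Delta_0\ge b_0^2/2$,
$(k-5\eta)j+k\Delta_1/3\ge\eta b_1^2/15$, and
$\frac1{15}-\frac1{36}\ge\frac1{26}$, we obtain
\begin{equation}\label{eq:last}
  I(M;Y)-\Co\le(1+6\eta)L-\frac\Psi2,\qquad
  \Psi\defn(1-22\eta)b_0^2+\frac\eta{13}b_1^2 .
\end{equation}
Now $\eta\le1/4096$, $g\ge\eta d/45\ge91\eta$, and
$s-3\eta^2(d+a)\ge1-7\eta$. By \eqref{eq:A} and the Cauchy--Schwarz inequality,
\begin{equation}
  2(1+83\eta)L\le\bigl((1+2\eta)b_0+\eta b_1\bigr)^2
  \le\Bigl(\frac{(1+2\eta)^2}{1-22\eta}+13\eta\Bigr)\Psi\le(1+40\eta)\Psi .
\end{equation}
Since $(1+6\eta)(1+40\eta)\le1+83\eta$, the bound in \eqref{eq:last} is not
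positive. Thus $I(M;Y)\le\Co$, and Theorem~\ref{thm:obl} is proved.

\section{A Message-Cognizant Helper}\label{sec:cog}

We now prove Theorem~\ref{thm:cog}. We use the notation of
Section~\ref{sec:aux} with $z=rd/(1-r)$, so that
\begin{equation}\label{eq:Cc}
  \Rh+\tfrac12\log z=\tfrac12\log(d+z)=\Cc .
\end{equation}

For the direct part, note that under the reference law
\begin{equation}
  I(W;Y)-I(W;S)=\Cc,\qquad I(X;W,S)=\Rh .
\end{equation}
Call a tuple of vectors typical if its empirical second moments are close to
the reference ones. A Gaussian information density is an affine function of
these moments. By a change of measure, an independently drawn IID codeword is
therefore typical with a given typical tuple with probability
$e^{-n(I+o(1))}$, where $I$ is the corresponding mutual information. Here the
tolerance grows from each stage to the next, and $o(1)$ vanishes as $n$ grows
and the tolerances shrink.

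Fix $\epsilon>0$. For each message, draw $e^{n(I(W;S)+\epsilon)}$ codewords
from the law of $W$. Also draw $e^{n(\Rh+\epsilon)}$ codewords from the law of
$X$. The helper finds a $W$-codeword of the message that is typical with $S$.
It then finds an $X$-codeword that is typical with both, and it sends the index
of this codeword. The encoder transmits the indicated word, or zeros if the
helper reports a failure. With probability tending to one, the helper succeeds
and $Y=X+S+Z$ is typical with the chosen $W$-codeword. If
$R+I(W;S)+2\epsilon<I(W;Y)$, then with probability tending to one no codeword
of another message is typical with $Y$. The excess in power and in help rate is
arbitrarily small, and $\Cc$ is continuous in $(P,\Rh)$. Hence every rate below
$\Cc$ is achievable.

For the converse, take any scheme and construct $W$ as in
Section~\ref{sec:aux}. Define
\begin{equation}\label{eq:DS}
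  \Delta_S\defn D_{qz+v_0}(\bar S-V|\bW)=I(W;S|M)-\E\,i(W;S)
  =H+\frac12\log(d+z)+\frac{\norm{W-S}^2}{2(d+z)},
\end{equation}
and let $b_S=\sqrt{2(d+z)\Delta_S}$. Combine \eqref{eq:DS} and \eqref{eq:id2}
with the weights $\eta(d+z)$ and $\alpha z$, which sum to one, and use the
identity
\begin{equation}
  \eta\norm{W-S}^2+\alpha\norm{W-S-X/\alpha}^2
  =\norm{W-S-X}^2+\frac\eta\alpha\norm X^2 .
\end{equation}
With \eqref{eq:id1}, \eqref{eq:power}, \eqref{eq:IMY}, and \eqref{eq:Cc}, this
gives
\begin{equation}
  I(M;Y)-\Cc\le L-\frac\eta2b_S^2-\alpha z(\Delta_0+\Gamma).
\end{equation}
Apply Proposition~\ref{prop} with $a=qz$. Given $\bW$, the vector $G_{qz}-V$ is
within distance $b_0$ of $\bar S-V$, which is within distance $b_S$ of
$G_{qz+v_0}$. So $b\le b_0+b_S$, and \eqref{eq:B} gives
$\Gamma\ge-\frac{13\eta}{180}(b_0^2+b_S^2)$. Since
$\alpha z\Delta_0\ge\alpha b_0^2/2$,
\begin{equation}
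  I(M;Y)-\Cc\le L-\frac{\Psi'}2,\qquad
  \Psi'\defn(1-1.15\eta)b_0^2+0.85\,\eta b_S^2 .
\end{equation}
By \eqref{eq:standing}, we have $\eta\le1/255$, $g\ge\frac{17}9(3+k)\eta$, and
$s-3\eta^2(d+a)\ge1-(3k+0.023)\eta$. For $0\le k\le1$, these bounds imply that
$(1+g)\bigl(s-3\eta^2(d+a)\bigr)\ge1+4.4\eta$. By \eqref{eq:A} and the
Cauchy--Schwarz inequality,
\begin{equation}
  2(1+4.4\eta)L\le\bigl((1+\eta)b_0+\eta b_S\bigr)^2
  \le\Bigl(\frac{(1+\eta)^2}{1-1.15\eta}+\frac\eta{0.85}\Bigr)\Psi'
  \le(1+4.4\eta)\Psi' .
\end{equation}
Thus $L\le\Psi'/2$ and $I(M;Y)\le\Cc$. Fano's inequality completes the proof of
Theorem~\ref{thm:cog}.

\end{document}
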